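\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,mathtools}
\usepackage{amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Kabs}{K_{\mathrm{abs}}}

\title{A universal BFGS trial rate on the line\\
and the extremality of tilted absolute values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
On a tilted absolute value, the rate per function trial of BFGS with the Lewis--Overton line search is known to vary with the initialization when the Armijo parameter $c_1$ is zero. We ask whether one rate can nevertheless be guaranteed for all tilts and all initial data, and whether other functions of one variable are harder. For $c_1>0$ we prove that a single R-linear rate, fixed by the line-search parameters alone, holds for every bounded nonterminating execution on every locally Lipschitz semialgebraic function on the line, and more generally on every tame one. As $c_1\to0$, the worst case costs $(\ln(1/c_1)+O(1))/\sqrt{c_1}$ trials per bit of accuracy, and tilted absolute values with tilt near $c_1^{-1/2}$ attain this asymptotic value. Very large tilts are easy: for fixed $c_1>0$ they cost $3+o(1)$ trials per bit from almost every starting point. A smooth convex example shows that tameness cannot be omitted.
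\end{abstract}

\section{Introduction}\label{sec:introduction}

Linear rates for the BFGS method normally involve a condition number, as in the bounds of Jin, Jiang and Mokhtari~\cite{JJM} for smooth strongly convex objectives. Lewis and Overton~\cite{LO2008,LO2013} observed linear convergence in the number of function trials on many nonsmooth problems. They proved it for $|x|$ and posed it as a challenge for locally Lipschitz semialgebraic functions. Guo and Lewis~\cite{GuoLewis} later proved convergence for certain convex functions with an isolated nonsmooth minimizer. Xie~\cite{Xie} proved convergence for all norms and found a polyhedral function on $\R^2$ for which the method fails. Y.~Chen~\cite{YChen}, using a fixed strong Wolfe search, constructed semialgebraic functions on $\R^4$ whose convergence factors approach one.

In one variable, the standard test case is the tilted absolute value
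\begin{equation}\label{eq:fu}
        f_u(x)=\max\{x,-ux\},\qquad u>0.
\end{equation}
Taking the Armijo parameter $c_1$ to be zero, Lewis and Overton conjectured that its trial rate is a function of $u$ alone~\cite[Conjecture~4.1]{LO2008}. Q.~Chen~\cite{QChen} refuted this for $9/5<u<13/6$ by exhibiting two periodic executions with different rates. Once the rate is known to vary, it is natural to ask how bad it can be for the positive values of $c_1$ used in practice. Is there a bound that is uniform in both the initialization and the tilt? Is any other function of one variable harder than \eqref{eq:fu}?

We answer both questions. For line-search parameters $0<c_1<c_2<1$, let $K(c_1,c_2)$ be the supremum of the asymptotic number of trials per bit of accuracy, over all bounded nonterminating executions on all tame functions on $\R$. The class includes every locally Lipschitz semialgebraic function and every real-analytic function; neither convexity nor nondegeneracy is assumed. We prove that $K(c_1,c_2)$ is finite and that, for fixed $c_2$,
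\begin{equation}\label{eq:headline}
        K(c_1,c_2)=\frac{\ln(1/c_1)+O(1)}{\sqrt{c_1}}
        \qquad(c_1\to0).
\end{equation}
The same formula holds when the supremum is restricted to the functions $f_u$. Thus BFGS on the line, like bisection, has a rate free of any condition number, and the Lewis--Overton model is asymptotically its hardest instance. The order of magnitude in \eqref{eq:headline} is attained on an open set of initial data. For the customary value $c_1=10^{-4}$, a tilt between $98$ and $99$ has an execution that needs more than $1000$ trials per bit. Yet as $u\to\infty$, both the worst-case cost and the almost-everywhere cost tend to $3$.

Section~\ref{sec:local} defines the trial cost and bounds the work done between successive visits to one side of the limit point. Section~\ref{sec:slow} builds slow executions on $f_u$, using the scale-free state and the periodic-word method of~\cite{QChen}. Section~\ref{sec:universal} proves the matching upper bound and shows that it fails for smooth convex functions that are not tame. Section~\ref{sec:consequence} treats large tilts.

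\section{Trial cost and local dynamics}\label{sec:local}

Throughout, $\lg=\log_2$ and $0<c_1<c_2<1$. Let $f:\R\to\R$ be locally Lipschitz. Given $x_k$ with $g_k=f'(x_k)\ne0$ and $H_k>0$, put
\[
 d_k=-H_kg_k,\qquad h(t)=f(x_k+td_k)-f(x_k),\qquad s=g_kd_k<0.
\]
A trial $t>0$ is an \emph{Armijo failure} if $h(t)\ge c_1st$. Otherwise it is \emph{accepted} if $h'(t)$ exists and exceeds $c_2s$, and it is a \emph{Wolfe failure} if not. The search of~\cite[Algorithm~2.6]{LO2008} starts from the bracket $[\alpha,\beta]=[0,\infty]$ and tries $t=1$. Wolfe failures replace $\alpha$ and Armijo failures replace $\beta$. The trial is doubled while $\beta=\infty$, and afterwards it is the midpoint of the bracket. With $t_k$ the accepted trial, the BFGS iteration is
\begin{equation}\label{eq:secant}
 x_{k+1}=x_k+t_kd_k,\qquad H_{k+1}=\frac{x_{k+1}-x_k}{g_{k+1}-g_k}.
\end{equation}

An execution is \emph{nonterminating} if every search accepts a trial and no $g_k$ vanishes, and \emph{bounded} if $(x_k)$ is bounded. For such an execution let $N_k$ be the number of trials made from $x_k$, and set $n_k=N_0+\dots+N_{k-1}$ and $F_k=f(x_k)-\lim_if(x_i)>0$. Its \emph{cost}, in trials per bit, is
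\begin{equation}\label{eq:cost}
        \kappa=\limsup_{k\to\infty}\frac{n_k}{\lg(1/F_k)}.
\end{equation}
The trial-normalized rate $\limsup_kF_k^{1/n_k}$ of~\cite{QChen} equals $2^{-1/\kappa}$.

Every trial has the form $t=\nu2^e$ with $\nu$ odd and $e\in\mathbb Z$. We write $B(t)=\lfloor\lg\nu\rfloor$.

\begin{lemma}[Trial count]\label{lem:count}
A search that accepts $t$ makes exactly
\begin{equation}\label{eq:count}
        1+\bigl\lceil|\lg t|\bigr\rceil+B(t)
\end{equation}
trials. If $B(t)\ge1$, its last bracket consists of a Wolfe failure $\alpha$ and an Armijo failure $\beta$ with
\begin{equation}\label{eq:bracket}
        t-\alpha=\beta-t\le2^{-B(t)}\alpha.
\end{equation}
\end{lemma}

\begin{proof}
A power $2^e$ is reached after $|e|$ doublings or halvings. If $2^j<t<2^{j+1}$, the search needs $1+\lceil|\lg t|\rceil$ trials to form the bracket $[2^j,2^{j+1}]$. The $i$th trial after that is an odd multiple of $2^{j-i}$, so $t=\nu2^e$ appears at $i=B(t)$. The bracket is then $[(\nu-1)2^e,(\nu+1)2^e]$, and $\nu-1\ge2^{B(t)}$.
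\end{proof}

We call $f$ \emph{tame} if it is locally Lipschitz and its restriction to each compact interval is definable in an o-minimal expansion of the real field. Only the following standard facts are needed~\cite[Chapters~1, 3 and~7]{vdD}. A definable subset of $\R$ has finite boundary. Derivatives, products and quotients of definable functions are definable. A definable function on $(0,\varepsilon)$ is, after $\varepsilon$ is decreased, of class $C^1$, of constant sign, and either constant or strictly monotone.

For the rest of this section, fix a bounded nonterminating execution on a tame function, and put $G_k=|g_k|$ and $S_k=|x_{k+1}-x_k|$. The convergence statement below is an elementary analogue of the theorem of Absil, Mahony and Andrews~\cite{AMA} for analytic functions.

\begin{lemma}[Shape near the limit]\label{lem:shape}
The iterates converge. Translate so that the limit is $0$ and $f(0)=0$, and call a side of $0$ active if it contains infinitely many iterates. On an active side, the function $\varphi(X)=f(\pm X)$ has the following properties for small $X>0$: $\varphi$ and $\varphi'$ are positive, $\varphi'$ is continuous and monotone, $\varphi/\varphi'$ is increasing, and
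\begin{equation}\label{eq:exponent}
        p_\pm:=\lim_{X\downarrow0}\frac{X\varphi'(X)}{\varphi(X)}\in[1,\infty].
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar f=\lim f(x_k)$. Every cluster point lies in the boundary of $\{f>\bar f\}$, so there are finitely many. Take a cluster point $\bar x$ and a side from which a subsequence approaches it, and put $\varphi(X)=f(\bar x\pm X)-\bar f$. This function vanishes at $0$ and takes positive values arbitrarily near $0$. Hence $\varphi$ and $\varphi'$ are positive for small $X$, the derivative is continuous and monotone, and the limit in \eqref{eq:exponent} exists in $[0,\infty]$.

If the limit were less than $1$, integration would give $\varphi(X)\ge cX^{p}$ with $c>0$ and $p<1$, contrary to the Lipschitz property. So $\varphi/\varphi'\le2X$ for small $X$. Being positive and monotone with limit zero, $\varphi/\varphi'$ is increasing.

This applies to each of the finitely many sides in question, so $F_k/G_k\to0$. The Armijo condition gives $S_k<F_k/(c_1G_k)\to0$. A bounded sequence with finitely many cluster points and vanishing increments converges.
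\end{proof}

We keep this normalization and put $X_k=|x_k|$. A statement about \emph{late} steps is one that holds beyond an index depending on $f$ and the execution. At late steps $d_k$ points toward $0$, and all iterates lie in a region where
\begin{equation}\label{eq:half}
        X\varphi'(X)\ge\tfrac12\varphi(X).
\end{equation}
Step $k$ is a \emph{crossing} if $x_kx_{k+1}<0$, and is \emph{short} otherwise. Set
\[
 \delta_k=\lg\frac{F_k}{F_{k+1}},\qquad
 \xi_k=\lg\frac{X_k}{X_{k+1}},\qquad
 \gamma_k=\lg\frac{G_k}{G_{k+1}},\qquad
 \Lambda=\lg\frac{2}{c_1(c_2-c_1)}>1.
\]
Until Section~\ref{sec:consequence}, $C$ denotes positive constants that depend only on $c_2$.

\begin{proposition}[One-step estimates]\label{prop:step}
Late steps have the following properties.
\begin{enumerate}
\item A short step satisfies $\delta_k\ge\gamma_k>\lg(1/c_2)$ and $0<\xi_k\le2\delta_k$.
\item A crossing satisfies $F_{k+1}\le(1-c_1/2)F_k$, $X_{k+1}\le2X_k/c_1$ and $B(t_k)\le|\xi_k|$.
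\item Every step satisfies
\begin{equation}\label{eq:Nk}
        N_k\le C\Lambda+\delta_{k-1}+2|\gamma_{k-1}|+|\xi_k|.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
For a short step, $X_{k+1}<X_k$ and the Wolfe condition reads $G_{k+1}<c_2G_k$. Thus the monotone function $\varphi'$ is increasing, and $\varphi$ is convex on that side. Monotonicity of $\varphi/\varphi'$ gives $\delta_k\ge\gamma_k$, and integration of \eqref{eq:half} gives $\xi_k\le2\delta_k$. This proves part~1. Convexity also gives $G_kS_k\ge F_k-F_{k+1}\ge(1-c_2)F_k$.

For a crossing, $G_kS_k\ge G_kX_k\ge F_k/2$. The Armijo condition $c_1G_kS_k<F_k-F_{k+1}$ then yields the first claim of part~2, and also $X_{k+1}\le S_k\le F_k/(c_1G_k)\le2X_k/c_1$. For both kinds of step we have shown
\begin{equation}\label{eq:length}
        \frac{1-c_2}{2}\le\frac{G_kS_k}{F_k}\le\frac1{c_1}.
\end{equation}

Next suppose $B=B(t_k)\ge1$. Take $\alpha,\beta$ from \eqref{eq:bracket}, and let $t_*=X_k/|d_k|$ be the stepsize that reaches $0$. Then $\alpha\le t_*$, since $h'>0$ between $t_*$ and $t_k$ whenever $t_k>t_*$. If $\beta\ge t_*$, as is always the case for a crossing, then
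\[
        X_{k+1}/X_k=|t_k-t_*|/t_*\le2^{-B}\alpha/t_*\le2^{-B},
\]
so $B\le|\xi_k|$. If $\beta<t_*$, the step is short and $h$ is convex and decreasing on $[0,t_*]$. Hence
\[
        c_1s\beta\le h(\beta)\le h(\alpha)\le\alpha h'(\alpha)\le c_2s\alpha.
\]
It follows that $c_2/c_1\le\beta/\alpha\le1+2^{1-B}$, and so $B\le\Lambda$. This completes part~2 and shows that $B(t_k)\le\Lambda+|\xi_k|$ in all cases.

Finally, \eqref{eq:secant} gives
\begin{equation}\label{eq:tk}
        t_k=\frac{S_k}{S_{k-1}}\cdot\frac{|g_k-g_{k-1}|}{G_k},
\end{equation}
and $|g_k-g_{k-1}|/\max\{G_k,G_{k-1}\}$ lies in $[1-c_2,2]$. With \eqref{eq:length}, this yields $|\lg t_k|\le C\Lambda+\delta_{k-1}+2|\gamma_{k-1}|$. Now apply \eqref{eq:count}.
\end{proof}

The algorithm commutes with the reflection $x\mapsto-x$. We may therefore assume that the positive side is active and that, if both sides are active,
\begin{equation}\label{eq:R}
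        R:=\lim_{X\downarrow0}\frac{f(-X)}{f(X)}\in[1,\infty].
\end{equation}
A \emph{block} is the sequence of steps from one positive iterate to the next. It is either a single short step, or two crossings separated by zero or more short steps. Let $T_i$ be the number of trials in block $i$, and let its \emph{gain} $\Delta_i$ be the sum of its $\delta_k$.

\begin{proposition}[Work in a block]\label{prop:block}
There is $C_0$, depending only on $c_2$, such that every late block satisfies
\begin{equation}\label{eq:block}
        T_i\le C_0\Lambda(1+\Delta_{i-1}+\Delta_i).
\end{equation}
Moreover, for every late negative iterate $x_k$, at most $C_0\Lambda\lg(1/F_k)$ trials are made between the last positive iterate and $x_k$.
\end{proposition}

\begin{proof}
By part~1 of Proposition~\ref{prop:step}, block $i$ has at most $2+C\Delta_i$ steps. In view of \eqref{eq:Nk}, inequality \eqref{eq:block} follows once we show
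\begin{equation}\label{eq:variation}
        \sum_{k\text{ in block }i}(|\xi_k|+|\gamma_k|)\le C(\Lambda+\Delta_i).
\end{equation}
For a single short step this is again part~1, so assume that both sides are active. The endpoints of the block are both positive, and \eqref{eq:half} gives $\sum\xi_k\le2\Delta_i$. A term $\xi_k$ can be negative only at one of the two crossings, where $\xi_k\ge-\Lambda$. Therefore $\sum|\xi_k|\le2\Delta_i+4\Lambda$.

Infinitely many crossings start from each side, and at these $G_kX_k/F_k\le1/c_1$ by \eqref{eq:length}. Hence
\begin{equation}\label{eq:pfinite}
        p_\pm\le1/c_1,
\end{equation}
and $1/2\le G_kX_k/F_k\le2/c_1$ at every late iterate. Thus $|\gamma_k|\le\delta_k+|\xi_k|+2\Lambda$ at the two crossings, while $|\gamma_k|\le\delta_k$ at the short steps. This proves \eqref{eq:variation}.

For an unfinished block from $x_j>0$ to $x_k<0$, the sum of the $\xi$'s is $\lg(X_j/X_k)$. When $j$ is late, the Lipschitz property gives $\lg(X_j/X_k)\le\lg(1/X_k)\le2\lg(1/F_k)$. The gain of the unfinished block and that of its predecessor are each at most $\lg(1/F_k)$. The same argument therefore applies with both gains replaced by $\lg(1/F_k)$.
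\end{proof}

\section{Two slow families on tilted absolute values}\label{sec:slow}

Put
\[
 w=c_1^{-1/2},\qquad
 \Phi(v)=\bigl(2\lfloor\lg v\rfloor+3\bigr)\,v\ln2\quad(v\ge1).
\]
The function $\Phi$ is increasing, and $\Phi(v)=v(2\ln v+O(1))$.

In this section $f=f_u$, $a=1+1/u$ and $b=1+u$, so that $ab=a+b$ and $b/a=u$. As in~\cite{QChen}, we record a state by the stepsize that reaches $0$. We call it $\sigma=x/H$ when $x>0$ and $\tau=-x/(uH)$ when $x<0$. A \emph{round} is a step from a positive iterate together with the next step. The following statement adapts~\cite[Propositions~2.1 and~2.2]{QChen} to $c_1>0$.

\begin{proposition}[Round map]\label{prop:round}
At a positive and at a negative iterate, the acceptable trials form the windows
\begin{equation}\label{eq:windows}
        \Bigl(\sigma,\frac{b\sigma}{u+c_1}\Bigr)
        \qquad\text{and}\qquad
        \Bigl(\tau,\frac{b\tau}{1+c_1u}\Bigr),
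\end{equation}
respectively. Smaller trials are Wolfe failures and larger ones are Armijo failures. Every search terminates. If the window contains exactly one integer, the search accepts it. If it contains a half-integer but no integer, the search accepts that half-integer.

Write $y=b-\sigma$ and $\hat y=b\tau$. A round with stepsizes $(t,t')$ maps $(y,H)$ to $(y',H')$, where
\begin{equation}\label{eq:round}
 \hat y=\frac{ab\,(t-b+y)}{t},\qquad y'=\frac{\hat y}{t'},\qquad H'=\frac{tt'}{ab}\,H.
\end{equation}
The stepsizes lie in their windows exactly when, respectively,
\begin{equation}\label{eq:admissible}
        0<\hat y<a(1-c_1)\qquad\text{and}\qquad 1+c_1u<y'<b.
\end{equation}
If $y>1$, the window for $t$ has length less than $1$.
\end{proposition}

\begin{proof}
A trial that does not pass $0$ is a Wolfe failure, and beyond $0$ we have $h'>0$. Consider the trial point $(1-\lambda)x$ with $\lambda>1$. The Armijo condition reads $u(\lambda-1)-1<-c_1\lambda$ if $x>0$, and $(\lambda-1)-u<-c_1u\lambda$ if $x<0$. This gives \eqref{eq:windows}. The bracket always contains the window, so the search terminates. All trials are integers until the bracket has the form $[i,i+1]$, and the next one is $i+\frac12$. This gives the two selection rules.

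By \eqref{eq:secant}, the first step multiplies $H$ by $t/b$ and gives $\tau=a(1-\sigma/t)$. The second multiplies $H$ by $t'/a$ and gives $\sigma'=b(1-\tau/t')$. These are the formulas \eqref{eq:round}, and substituting them in \eqref{eq:windows} gives \eqref{eq:admissible}. The first window has length $\sigma(1-c_1)/(u+c_1)$, and $y>1$ means $\sigma<u$.
\end{proof}

\begin{proposition}[A slow periodic family]\label{prop:periodic}
Let $m$ be an odd integer with $3\le m\le w-1$. For some $u\in(m-1,m)$, there is an execution on $f_u$ in which every round has stepsizes $(m,1)$. Its cost is at least $(2\lfloor\lg m\rfloor+3)(m-2)\ln2$.
\end{proposition}

\begin{proof}
For $u\in[m-1,m]$ we have $c_1(u^2+u+1)<1$, which is equivalent to $1+c_1u<a(1-c_1)$. Let $y=y(u)$ be the midpoint of these two numbers, so that $1<y<a<b$. Put
\[
        \mu(u)=\frac{ab\,(b-y)}{ab-y}=b-\frac{ay}{ab-y}.
\]
Since $ab-y>b$ and $u\ge2$, the last fraction lies between $0$ and $a^2/b<1$. Thus $u<\mu(u)<u+1$, and by continuity $\mu(u)=m$ for some $u\in(m-1,m)$.

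For this $u$ and $(t,t')=(m,1)$, formula \eqref{eq:round} gives $y'=\hat y=y$, and \eqref{eq:admissible} holds. The first search accepts $m$ because it is the only integer in its window. The second accepts its initial trial. Hence the execution from $(x_0,H_0)=(b-y,1)$ repeats this round forever.

By \eqref{eq:count}, each round makes $2\lfloor\lg m\rfloor+3$ trials. It multiplies $(x,H)$ by
\[
        q=\frac m{ab}=1-\frac{a}{ab-y}>1-\frac1u,
\]
and $\ln(1/q)<1/(u-1)<1/(m-2)$.
\end{proof}

For $c_1=10^{-4}$ and $m=99$, the bound is $1455\ln2>1000$. When $c_1=0$, the same proof works for every odd $m\ge3$, so no bound uniform in the tilt can hold in that case. These periodic executions are unstable, but a cost of the same order survives perturbation of the initial data.

\begin{proposition}[A slow open family]\label{prop:open}
There is an absolute constant $c>0$ with the following property. For every sufficiently small $c_1$, there are a tilt $u$ and a nonempty open set of pairs $(x_0,H_0)$ whose executions on $f_u$ have cost at least $c\,\Phi(w)$.
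\end{proposition}

\begin{proof}
Choose an odd $m$ with $|m-w/4|\le1$, and let $u=m-1+1/m+2/m^2$. Up to errors $O(m^{-2})$,
\[
 ab=m+1+\frac2m,\qquad a(1-c_1)=1+\frac1m,\qquad 1+c_1u=1+\frac1{16m}.
\]
Let $y=1+\theta/m$ with $0<\theta<7/8$. For $t=m$, formula \eqref{eq:round} gives
\[
        \hat y=1+\frac\theta m-\frac{1-\theta}{m^2}+O(m^{-3}).
\]
So $m$ lies in the window and is accepted. If $\hat y>1+c_1u$, then $t'=1$ is accepted, and $\theta$ decreases by $(1-\theta)/m+O(m^{-2})$ while remaining positive.

Start with $5/8<\theta<7/8$, which is an open condition on $x_0/H_0$. The first round with $\hat y\le1+c_1u$ occurs after at least $m/2$ and at most $9m$ rounds, and it has $\hat y=1+1/(16m)+O(m^{-2})$. In that round the unit trial of the second search is an Armijo failure, and $t'=1/2$ is accepted. The new state is $y=2+1/(8m)+O(m^{-2})$. The next window has endpoints
\[
        m-2+\frac7{8m}+O(m^{-2})
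        \qquad\text{and}\qquad
        m-1-\frac1{8m}+O(m^{-2}).
\]
Thus $t=m-\frac32$ is accepted, and
\[
 2\hat y=\Bigl(1+\frac5{2m}\Bigr)\Bigl(1-\frac7{4m}\Bigr)+O(m^{-2})
        =1+\frac3{4m}+O(m^{-2}).
\]
Again the unit trial is an Armijo failure and $t'=1/2$ is accepted. The state returns to $\theta=3/4+O(1/m)\in(5/8,7/8)$, so this excursion repeats forever.

Each excursion makes at least $m\lg m$ trials. It multiplies $H$ by at least $\frac14(1-3/m)^{9m+2}$, which is bounded below by a positive absolute constant. At the start of an excursion, $f_u(x)=\sigma H\ge H$. Hence the cost is at least a constant multiple of $m\lg m$.
\end{proof}

No trial point in either family is $0$, so the convention for trials that land on the kink plays no part in these examples.

\section{The universal rate}\label{sec:universal}

We return to a general tame function and the notation of Section~\ref{sec:local}. With $C_0$ as in Proposition~\ref{prop:block}, call block $i$ \emph{slow} if $\Delta_i\le6C_0/w$. The next lemma shows that slow blocks must imitate the rounds of Proposition~\ref{prop:periodic}.

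\begin{lemma}[Rigidity of slow blocks]\label{lem:slow}
There are $w_0$ and $C_1$, depending only on $c_2$, such that the following holds for $w\ge w_0$. If block $i$ is late and blocks $i-1$ and $i$ are both slow, then
\[
        T_i\le\Phi(w+C_1)\,\Delta_i.
\]
\end{lemma}

\begin{proof}
We may assume that there are infinitely many slow blocks. We write $P\sim Q$ if $P/Q\to1$ along these blocks. We write $P\approx Q$ if $P/Q=1+O(1/w)$ for late slow blocks. All implied constants depend only on $c_2$. In particular, $P\sim Q$ implies $P\approx Q$.

\emph{The effective tilt.} A short step gains more than $\lg(1/c_2)$. So for large $w$ a slow block consists of two crossings, say
\[
        x_k=r,\qquad x_{k+1}=-l,\qquad x_{k+2}=r',\qquad r,l,r'>0,
\]
and $F_k\approx F_{k+1}\approx F_{k+2}$. Both sides are active, and $p_\pm<\infty$ by \eqref{eq:pfinite}. Integration of \eqref{eq:exponent} gives
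\begin{equation}\label{eq:regular}
 \ln\frac{f(\pm X)}{f(\pm Y)}=(p_\pm+o(1))\ln\frac XY\qquad(X,Y\downarrow0).
\end{equation}
Since $r'\le2l/c_1$, the ratio $f(r')/f(l)$ is bounded above along slow blocks. As $f(-l)\approx f(r')$, the limit $R$ in \eqref{eq:R} is finite. Since $\ln f(\pm X)/\ln X\to p_\pm$, the two exponents have a common value $p$. Put $u=R^{1/p}\ge1$, so that $f(-l)\sim f(ul)$.

We now have $f(r)\approx f(ul)\approx f(r')$. By \eqref{eq:half} and the relation $G_j\sim pF_j/X_j$,
\begin{equation}\label{eq:geometry}
 r\approx ul\approx r',\qquad
 G_k\approx G_{k+1}/u\approx G_{k+2},\qquad
 S_k\approx S_{k+1}\approx(1+1/u)\,r.
\end{equation}

\emph{The return step.} The unit trial from $-l$ lands at the secant point
\begin{equation}\label{eq:z}
 z=\frac{G_{k+1}r-G_kl}{G_k+G_{k+1}}\in(-l,r),\qquad
 r-z=\frac{G_kS_k}{G_k+G_{k+1}}\approx\frac ru.
\end{equation}
We claim that this trial is not a Wolfe failure. This is clear if $z>0$, because then $f'(z)>0$. Suppose $z\le0$, which means that $\omega:=G_{k+1}r/(G_kl)\le1$. By \eqref{eq:regular}, $r/l\sim u(F_k/F_{k+1})^{1/p}$, and hence
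\[
 \omega\sim\frac{F_{k+1}}{F_k}\Bigl(\frac rl\Bigr)^2
 \sim u^2\Bigl(\frac{F_k}{F_{k+1}}\Bigr)^{2/p-1}.
\]
If $p<2$, the last expression is at least $(1-c_1/2)^{1-2/p}>1$ by Proposition~\ref{prop:step}. So this case does not occur in late blocks. If $p\ge2$, we use $\omega\approx u^2\ge1$ to obtain $|z|/l\le1-\omega=O(1/w)$. For $z<0$, equations \eqref{eq:exponent} and \eqref{eq:regular} then give
\[
 \frac{|f'(z)|}{G_{k+1}}\le2\,\frac{f(z)/|z|}{f(-l)/l}
 \le2\Bigl(\frac{|z|}{l}\Bigr)^{1/2}<c_2
\]
when $w$ is large. For $z=0$, we have $f'(0)=0$ because $p>1$. This proves the claim.

It follows that $t_{k+1}\le1$ and $r'\le z$. Hence $r/u\approx r-z\le r-r'=O(r/w)$, so
\begin{equation}\label{eq:ularge}
        1/u=O(1/w).
\end{equation}
In particular $z\approx r$ and $l=O(r/w)$. If the unit trial were an Armijo failure, the next trial point $(z-l)/2$ would be positive and so could not be a Wolfe failure. This would force $r'\le r/2$, contrary to \eqref{eq:geometry}. Therefore $N_{k+1}=1$ and $r'=z$. By \eqref{eq:regular}, \eqref{eq:z} and \eqref{eq:ularge},
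\begin{equation}\label{eq:gain}
        \Delta_i\ln2\sim p\ln(r/z)\approx p/u.
\end{equation}

\emph{The Armijo constraint.} The Armijo condition for the return step gives
\[
 \Delta_i\ln2\ge1-\frac{F_{k+2}}{F_{k+1}}
 \ge\frac{c_1G_{k+1}S_{k+1}}{F_{k+1}}
 \sim\frac{c_1pS_{k+1}}{l}\approx\frac{p(1+u)}{w^2}.
\]
Comparison with \eqref{eq:gain} yields $u^2\le w^2(1+O(1/w))$, that is, $u\le w+C$. Since $p\ge1$, equation \eqref{eq:gain} now gives
\begin{equation}\label{eq:gainlower}
        \Delta_i\ln2\ge\frac1{w+C_1}
\end{equation}
for a suitable $C_1$.

\emph{The outward step.} Block $i-1$ is also slow, so \eqref{eq:geometry} gives $S_{k-1}\approx S_k$ and $G_{k-1}\approx uG_k$. By \eqref{eq:tk}, $t_k\approx1+u$. Also $r/l\approx u$. After enlarging $C_1$, both $t_k$ and $r/l$ lie in $(1,w+C_1]$. Put $J=\lfloor\lg(w+C_1)\rfloor$. Then $\lceil\lg t_k\rceil\le J+1$, and $B(t_k)\le J$ by part~2 of Proposition~\ref{prop:step}. Formula \eqref{eq:count} gives $T_i=N_k+1\le2J+3$. Together with \eqref{eq:gainlower}, this proves the lemma.
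\end{proof}

Recall that $K(c_1,c_2)$ is the supremum of the cost over all bounded nonterminating executions on tame functions. Let $\Kabs(c_1)$ be the supremum over the functions $f_u$ alone; by Proposition~\ref{prop:round}, it does not depend on $c_2$. We can now prove the main theorem.

\begin{theorem}[Universal rate and extremality]\label{thm:main}
For all $0<c_1<c_2<1$, the number $K(c_1,c_2)$ is finite. For each $c_2$ there is a constant $C$ such that, for all sufficiently small $c_1$,
\begin{equation}\label{eq:main}
 \Phi\bigl(c_1^{-1/2}-5\bigr)\le\Kabs(c_1)\le K(c_1,c_2)\le\Phi\bigl(c_1^{-1/2}+C\bigr).
\end{equation}
In particular, $K$ and $\Kabs$ both satisfy \eqref{eq:headline}, and $K/\Kabs\to1$ as $c_1\to0$.
\end{theorem}

\begin{proof}
Fix an execution. The finitely many blocks that are not late have no effect on \eqref{eq:cost}. The gains of the blocks completed by $x_k$ add up to at most $\lg(F_0/F_k)$. By Proposition~\ref{prop:block}, an unfinished block adds at most $C_0\Lambda$ to the ratio in \eqref{eq:cost}.

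Proposition~\ref{prop:step} gives $\Delta_i\ge c_1/C$ for every late block. Summing \eqref{eq:block} therefore gives $\kappa\le C\Lambda/c_1$, which proves finiteness.

Now let $w$ be large, so that Lemma~\ref{lem:slow} applies and $\Lambda\le3\lg w$. If blocks $i-1$ and $i$ are both slow, we bound $T_i$ by that lemma. Otherwise we use \eqref{eq:block}, and charge its constant term $C_0\Lambda$ to a block among $i-1$ and $i$ that is not slow. A block $j$ that is not slow is charged at most twice. Since $\Delta_j>6C_0/w$, its total charge is at most
\[
        2C_0\Lambda\le6C_0\lg w\le(w\lg w)\,\Delta_j\le\Phi(w+C_1)\,\Delta_j.
\]
The remaining terms of \eqref{eq:block} contribute at most $2C_0\Lambda\Delta_j$ for each $j$. Including the unfinished block, we obtain
\[
        \kappa\le\Phi(w+C_1)+3C_0\Lambda\le\Phi(w+C_1)+9C_0\lg w\le\Phi(w+C_1+9C_0).
\]
The last step uses $\Phi(v+v')\ge\Phi(v)+v'\lg v$ for $v'\ge0$.

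For the lower bound, apply Proposition~\ref{prop:periodic} with the largest odd $m\le w-1$. The resulting cost is at least $\Phi(m-2)\ge\Phi(w-5)$.
\end{proof}

Smoothness and convexity, even together, cannot replace tameness.

\begin{proposition}[A smooth convex exception]\label{prop:smooth}
For all $0<c_1<c_2<1$, there is a convex $C^\infty$ function on $\R$ with a unique minimizer, and an execution converging to that minimizer, for which $\lg(1/F_k)=\Theta(k)$ and $n_k=\Theta(k^{3/2})$. In particular, $\kappa=\infty$.
\end{proposition}

\begin{proof}
Choose an integer $e$ with $\varepsilon:=1/(1+2^e)\le c_1/4$. Put $S_k=2^{-\lceil\sqrt k\rceil}$ for even $k$ and $S_k=4^{-\lceil\sqrt k\rceil}$ for odd $k$. Define
\[
 x_k=\sum_{i\ge k}S_i,\qquad H_0=t_0=1,\qquad t_k=2^eS_k/S_{k-1}\quad(k\ge1).
\]
Let $\theta_k=c_1$ if $t_k\le1$, and $\theta_k=\max\{c_1,\frac12\}$ otherwise. For each of these at most two values $\theta$, fix $\theta'$ with $\theta<\theta'<\min\{1,3\theta/2\}$. Fix also a smooth nonincreasing function $\psi_\theta$ on $[0,1]$ that equals $1$ on $[0,\theta]$ and $\varepsilon$ on $[\theta',1]$. Let $f$ be the continuous even function with $f(0)=0$, with $f'=1$ on $[x_0,\infty)$, and with
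\[
        f'(x_k-vS_k)=\varepsilon^k\psi_{\theta_k}(v)\qquad(0\le v\le1).
\]
On $(0,\infty)$, the derivative is smooth, positive and nondecreasing. On $[x_{k+1},x_k]$ we have $f^{(j+1)}=O(\varepsilon^kS_k^{-j})$ for each fixed $j\ge0$, and this tends to zero as $k\to\infty$. So $f$ is convex and $C^\infty$, with unique minimizer $0$.

Suppose the execution has passed through $x_0,\dots,x_k$. By \eqref{eq:tk}, or directly when $k=0$, the stepsize $t_k$ produces a step of length $S_k$. This step decreases $f$ by more than $\theta_k\varepsilon^kS_k$ and multiplies $f'$ by $\varepsilon<c_2$, so it is acceptable. Since $t_k$ is a power of two, it remains to check that the search reaches it.

If $t_k>1$, all steps of length at most $S_k/2$ are Wolfe failures, so doubling reaches $t_k$. If $t_k<1$, a step of length $L\ge2S_k$ decreases $f$ by at most
\[
        \varepsilon^k\bigl(\tfrac32c_1S_k+\varepsilon L\bigr)\le c_1\varepsilon^kL.
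\]
It is therefore an Armijo failure, and halving reaches $t_k$. By induction the iterates are the points $x_k$. Finally, $N_k=1+|\lg t_k|=\sqrt k+O(1)$ and $c_1\varepsilon^kS_k\le F_k\le x_0\varepsilon^k$.
\end{proof}

\section{Consequence for the Lewis--Overton model}\label{sec:consequence}

By Theorem~\ref{thm:main}, a positive Armijo parameter keeps the cost on $f_u$ bounded as the tilt grows. The limit can be identified, and it is the same for all line-search parameters. Comparing worst-case and almost-everywhere rates through a renormalized map is in the spirit of Pronzato, Wynn and Zhigljavsky~\cite{PWZ}.

\begin{theorem}[Three trials per bit]\label{thm:three}
For each $c_1\in(0,1)$ there is a constant $C$ such that, for all sufficiently large $u$, every execution on $f_u$ with $x_0\ne0$ has $\kappa\le3+C/\lg u$. Moreover, for every $H_0>0$ and Lebesgue-almost every $x_0$,
\[
        |\kappa-3|\le C/\lg u.
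\]
\end{theorem}

\begin{proof}
Here constants depend only on $c_1$ unless stated otherwise. Discard the steps up to and including the first one taken from a negative iterate. By Proposition~\ref{prop:round}, every remaining round has
\[
        0<\sigma<u,\qquad t<u+1,\qquad t'<\frac{a}{1+c_1u}\le\frac2{c_1u}.
\]
The ratios of the endpoints of the two windows in \eqref{eq:windows} are at least $1+(1-c_1)/(2u)$ and $1+(1-c_1)/2$, respectively. The last bracket contains the window, so \eqref{eq:bracket} gives $B(t)\le\lg u+C$ and $B(t')\le C$. Put $U=\lceil\lg u\rceil$. For a suitable integer $L=L(c_1)$, the integers
\[
 i=U+L-\lceil\lg t\rceil,\qquad i'=L-U-\lceil\lg t'\rceil,\qquad j=U+L-B(t)
\]
are nonnegative. Let $T$ be the number of trials in the round, and let $q=tt'/(ab)$ be the factor by which it multiplies $H$. By \eqref{eq:count},
\begin{equation}\label{eq:roundcost}
 T=|U-i|+(U-j)+(U+i')+O(1),\qquad \lg(1/q)=U+i+i'+O(1).
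\end{equation}
Thus $T\le3\lg(1/q)+C\le(3+C/U)\lg(1/q)$ when $u$ is large.

Let round $\ell$ end at the iterate with index $k(\ell)$, and let $\Gamma_\ell$ be the sum of $\lg(1/q)$ over the first $\ell$ rounds. Since $H_{k+1}=S_k/b$ and $1<S_k/X_k<b$, the ratio $F_k/H_{k+1}$ lies between two positive constants depending on $u$. As $(F_k)$ decreases,
\begin{equation}\label{eq:clock}
 \Gamma_\ell-O_u(1)\le\lg\frac1{F_{k(\ell)-1}}\le\lg\frac1{F_{k(\ell)}}\le\Gamma_{\ell+1}+O_u(1),
\end{equation}
where the errors may also depend on the initial data, but not on $\ell$. The upper bound on $\kappa$ follows.

For the lower bound, call $D=i+i'+j$ the \emph{defect} of the round. At most $C2^{U-j}$ of the pairs $(t,t')$ that can occur have given values of $i,i',j$, and each of them has $q\le C2^{-U-i-i'}$. Hence
\[
        \sum_{(t,t')}q\,2^{D/2}\le C\sum_{i,i',j\ge0}2^{-(i+i'+j)/2}\le Z
\]
for a constant $Z\ge1$ independent of $u$.

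Consider the states $\sigma\in(0,u)$ whose first $\ell$ rounds use a prescribed sequence of pairs. By \eqref{eq:round}, an affine map of slope $\prod q^{-1}$ sends them into $(0,u)$, so they have measure at most $u\prod q$. The states whose first $\ell$ defects add up to more than $2\ell\lg(2Z)$ therefore have measure at most $uZ^\ell(2Z)^{-\ell}=u2^{-\ell}$. By the Borel--Cantelli lemma, for almost every $\sigma$ the total defect is at most $C\ell$ for all large $\ell$. For fixed $H_0$, the first retained state is a piecewise affine function of $x_0$ with countably many nonconstant pieces. So the same holds for almost every $x_0$.

For such $x_0$ and large $\ell$, equation \eqref{eq:roundcost} gives $n_{k(\ell)}\ge(3U-C)\ell$ and $\Gamma_{\ell+1}\le(U+C)(\ell+1)$. With \eqref{eq:clock}, this yields $\kappa\ge3-C/U$.
\end{proof}

Thus, for $c_1>0$, the independence of initialization proposed in~\cite{LO2008} holds almost everywhere in the limit of large tilt, with limiting rate $2^{-1/3}$. The slowest behavior lies at intermediate tilts, where two guarantees meet. The secant step reduces the error by a fraction of about $1/u$ per round or more, the Armijo test demands a fraction of about $c_1u$, and the larger of the two is smallest at $u=c_1^{-1/2}$. Proposition~\ref{prop:open} shows that discarding a null set of initializations changes the worst case by at most a constant factor. We have not determined that factor.

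\end{document}
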